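\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\gap}{gap}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ }

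\begin{document}
\title{Equal overlap laws and unequal suprema\\ for stationary canonical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d.\ symmetric weights with log-concave tails, the expected maximal weight in a permutation orbit of sets is determined, up to constants, by the law of the overlap of two random members. We show that this fails for every Weibull law of exponent $\alpha<1$. For each fixed $k$ we construct pairs of orbits of a finite abelian group in which the size of the intersection of $j$ random members has exactly the same law for every $j\le k$, while the Weibull maxima differ by a power of the logarithm of the orbit size. For a general symmetric integrable weight, determination by finitely many overlap laws forces an exponential tail bound, up to a power of a logarithm. We also identify all such weights for which the overlap formula of Bednorz, Martynek and Meller holds with some cost function.
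\end{abstract}

\section{Introduction and the main example}\label{sec:intro}

We ask how far the overlap formula of \cite{BMM} can be extended beyond log-concave tails. The main result is a pair of set orbits with identical overlap distributions, one on a small ground set and the other on a large one. Light-tailed coordinates are insensitive to this difference, but heavy-tailed coordinates detect it. The equality of the distributions is exact and comes from Lagrange interpolation; its proof uses no comparison theorem. We then apply the pair to Weibull, Pareto and lacunary laws, explain why for Weibull laws it cannot consist of translates of subsets of a group, and determine the range of the integral formula itself.

A \emph{set orbit} is the orbit $\cA$ of a subset of a finite set $I$ under a group of permutations of $I$. We always assume $M=\abs{\cA}\ge2$ and write $m$ for the common size of the members. Let $Y$ be a nonzero, symmetric, integrable random variable, let $(Y_i)_{i\in I}$ be independent copies, and put
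\[
 X_A=\sum_{i\in A}Y_i,\qquad S_Y(\cA)=\E\max_{A\in\cA}X_A .
\]
For independent uniform members $A_1,A_2,\ldots$ of $\cA$, define the \emph{overlap laws} and the \emph{overlap profile} by
\[
 \omega_j(\cA)=\Law\bigl(\abs{A_1\cap\dots\cap A_j}\bigr),
 \qquad
 \cL_{\cA}(u)=-\log\E\,e^{-u\abs{A_1\triangle A_2}},
\]
with $\cL_{\cA}(\infty)=\log M$. The law $\omega_2$ determines $m$, $M$ and the profile. We write $\lesssim$ and $\asymp$ for inequalities up to constants which depend only on the parameters shown in a subscript.

Suppose that $Y$ has log-concave tails, meaning that $v\mapsto-\log\Pp(\abs Y\ge v)$ is convex. By \cite[Corollary~7.1]{BMM}, there is a cost $\Psi:[0,\infty)\to[0,\infty]$, depending only on the law of $Y$, such that
\begin{equation}\label{eq:formula}
 S_Y(\cA)\asymp\int_0^\infty\cL_{\cA}\bigl(\Psi(1/t)\bigr)\,dt
 \qquad\text{for every set orbit }\cA .
\end{equation}
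Here the normalization of $Y$ has been absorbed into $\Psi$. For heavier tails one might try another cost, another functional of the profile, or overlaps of more than two sets. To cover all these attempts, we say that \emph{the overlap laws up to order $k$ determine $S_Y$} if there is $K<\infty$ such that $S_Y(\cB)\le KS_Y(\cA)$ for all set orbits satisfying
\begin{equation}\label{eq:equal}
 \omega_j(\cA)=\omega_j(\cB),\qquad 2\le j\le k .
\end{equation}

\subsection{Earlier work and scope}

Fernique's theorem \cite{fernique} expresses the supremum of a stationary Gaussian process through the Haar measures of balls. General Gaussian processes were characterized by Talagrand \cite{talagrand}, Bernoulli processes by Bednorz and Lata\l a \cite{BL}, and canonical processes with arbitrary log-concave tails by Hu, Wang and Wu \cite{HWW}; a second proof of the last result is in \cite{invariant}. Formula \eqref{eq:formula} is the specialization of this theory to set orbits.

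Several particular methods are known to fail for heavier tails. Lata\l a and Tkocz \cite[Propositions~6 and~7]{LT} showed that, in the i.i.d.\ case, Sudakov minoration and the reversal of the moment chaining bound require regular growth of moments. For Weibull laws with $\alpha<1$, Bogucki \cite{bogucki} showed that the bound $\gamma_2+\gamma_\alpha$ cannot be reversed, and gave a two-sided estimate involving random permutations of the coordinates. Hu and Wang \cite{HW} showed that convex-hull bounds also fail for these laws.

Each of these results excludes a specified form of estimate. Our example excludes every functional of finitely many overlap laws, without any assumption of monotonicity or continuity. For this purpose approximate agreement of the laws, which is easy to arrange, is not enough. In coding theory the laws $\omega_j$ correspond to weight enumerators of tuples of codewords, and Kaplan \cite{kaplan} gives small binary codes for which one such enumerator agrees and another does not. Here we need several enumerators to agree while the logarithms of the largest alphabet sizes have unbounded ratio.

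\subsection{The main example}

The coordinate law enters through the two nondecreasing functions
\begin{equation}\label{eq:Q}
 Q(s)=\int_0^\infty\min\{1,e^s\Pp(\abs Y>v)\}\,dv\quad(s\ge0),
 \qquad
 \beta(s)=\sup_{1\le u\le s}\frac{Q(u)}u\quad(s\ge1).
\end{equation}
Thus $Q(s)$ is the mean of $\abs Y$ over its upper tail of probability $e^{-s}$.

\begin{theorem}[Orbits with equal overlap laws]\label{thm:main}
For every $k\ge2$ there is $C=C(k)\ge1$ with the following property. Given an integer $n\ge2$ and a real $s\ge Cn^{2k+1}$, there are a finite abelian group $G$ and two set orbits $\cA,\cB$ of $G$, each consisting of $M=\abs G$ sets of size $m$, which satisfy \eqref{eq:equal} and
\begin{equation}\label{eq:sizes}
 m\le Cn^{2k+1},\qquad ns\le\log M\le Cns,\qquad
 \Bigl|\bigcup\cA\Bigr|\le e^{Cs},\qquad \Bigl|\bigcup\cB\Bigr|\ge M .
\end{equation}
For every symmetric integrable $Y$,
\begin{equation}\label{eq:main}
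 S_Y(\cA)\le\min\{Cns\,\beta(Cs),\ mQ(Cs)\},
 \qquad S_Y(\cB)\ge\tfrac14Q(\log M).
\end{equation}
\end{theorem}

\begin{corollary}[The Weibull threshold]\label{cor:weibull}
Let $\Pp(\abs Y>v)=e^{-v^\alpha}$ with $\alpha>0$, and fix $k\ge2$. The overlap laws up to order $k$ determine $S_Y$ if and only if $\alpha\ge1$. If $\alpha<1$, there are pairs satisfying \eqref{eq:equal}, with $M$ arbitrarily large, for which
\begin{equation}\label{eq:ratio}
 \frac{S_Y(\cB)}{S_Y(\cA)}\gtrsim_{\alpha,k}(\log M)^{(1/\alpha-1)/(2k+2)} .
\end{equation}
\end{corollary}

The case $k=2$ already rules out a theorem of Fernique's type on general orbits. Index both orbits by $G$, and let $(X_g)$ and $(X'_g)$ be the two stationary processes. Equality of $\omega_2$ gives a bijection $\phi:G\to G$ such that $(X_0,X_g)$ and $(X'_0,X'_{\phi(g)})$ have the same law for every $g$. Hence balls of equal radius have equal Haar measure for every distance computed from the law of an increment. The partition functions of \cite{BMM} coincide as well, whatever the cost.

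Section~\ref{sec:ground} bounds the supremum in terms of the size of the ground set. Section~\ref{sec:identities} proves two arithmetic identities, and Section~\ref{sec:construction} turns them into orbits. Section~\ref{sec:laws} treats particular laws and gives necessary conditions for a general one. Section~\ref{sec:comparable} characterizes the laws for which \eqref{eq:formula} holds.

\section{Why heavy tails detect the ground set}\label{sec:ground}

Let $\zeta$ be a mean-one exponential variable. Choose a nondecreasing $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(\zeta)$ has the law of $\abs Y$. The integrand in \eqref{eq:Q} equals $\Pp(\rho(s+\zeta)>v)$. Therefore
\begin{equation}\label{eq:Qfacts}
 Q(s)=\E\rho(s+\zeta)\ge\rho(s),\qquad Q(s+u)\le e^uQ(s)\quad(u\ge0).
\end{equation}
Since $1-(1-p)^N$ lies between $(1-e^{-1})\min\{1,Np\}$ and $\min\{1,Np\}$, we also have
\begin{equation}\label{eq:max}
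 \tfrac12Q(\log N)\le\E\max_{i\le N}\abs{Y_i}\le Q(\log N).
\end{equation}

\begin{lemma}\label{lem:ground}
Let $\cA$ consist of $M\ge2$ distinct sets of size $m$. Let $N=\abs{\bigcup\cA}$, let $N_*$ be the number of points lying in some but not all members, and put $\ell=\max\{1,\log N\}$. Then
\[
 \tfrac14Q(\log N_*)\le S_Y(\cA)\le
 \min\{4(m+\log M)\beta(\ell),\ mQ(\ell)\}.
\]
\end{lemma}
\begin{proof}
\step{The lower bound}
Condition on the moduli $\abs{Y_i}$ and write $\E_\eps$ for expectation over the signs. Among the $N_*$ points choose one, say $i$, of largest modulus, and take members $A\ni i$ and $A'\not\ni i$. By Jensen's inequality,
\[
 \E_\eps\max\{X_A,X_{A'}\}=\tfrac12\E_\eps\abs{X_A-X_{A'}}\ge\tfrac12\abs{Y_i}.
\]
Now average over the moduli and use \eqref{eq:max}.

\step{The upper bounds}
The bound $mQ(\ell)$ follows from \eqref{eq:max}. For the other, realize $\abs{Y_i}=\rho(\zeta_i)$ with independent exponentials. If $u\le\ell$, then $\rho(u)\le Q(\max\{1,u\})\le(1+u)\beta(\ell)$. Hence
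\[
 \max_AX_A\le\beta(\ell)\Bigl(m+\max_A\sum_{i\in A}\zeta_i\Bigr)
 +\sum_{i\in\bigcup\cA}\rho(\zeta_i)\mathbf 1_{\{\zeta_i>\ell\}} .
\]
Since $\E e^{\zeta/2}=2$, the maximum on the right has expectation at most $2\log(M2^m)$. The last sum has expectation $Ne^{-\ell}Q(\ell)\le\ell\beta(\ell)$. Finally, $N\le mM$ gives $\ell\le m+\log M$, and adding the terms proves the claim.
\end{proof}

The upper bounds involve $Q$ only up to level $\ell$. We shall make this level about $n$ times smaller than $\log M$ in one orbit, and at least $\log M$ in the other.

\section{Two arithmetic identities}\label{sec:identities}

Fix integers $d\ge1$ and $n\ge2$; later $d=k-1$. Write $[n]=\{1,\ldots,n\}$ and put
\[
 D=\prod_{p=1}^dp!,\qquad R=d!\,D\,(n!)^n,\qquad
 \cV=\{V\subset[n]:\abs V\le d\}.
\]

\subsection{An interpolation identity}

Let $x$ and $T$ be indeterminates. For $1\le h\le d$, set
\begin{equation}\label{eq:theta}
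 \theta_l=(1+Rlx)^h-1\quad(l\in[n]),\qquad
 \Pi_W=\prod_{l\in[n]\setminus W}\Bigl(1+\frac{\theta_l}T\Bigr)\quad(W\subset[n]).
\end{equation}
The dependence on $h$ is suppressed. Let $e_j(\theta)$ be the $j$th elementary symmetric polynomial in $\theta_1,\ldots,\theta_n$.

\begin{lemma}\label{lem:interpolation}
There are integers $\nu_{j,r,V}\in D\Z$, indexed by $j\in[n]$, $0\le r\le d$ and $V\in\cV$, such that $\log(2+\abs{\nu_{j,r,V}})\lesssim_dn^3$ and
\begin{equation}\label{eq:interpolation}
 T^{1-j}e_j(\theta)=\sum_{r=0}^d\sum_{V\in\cV}\nu_{j,r,V}\,(1+rx)^h\,\Pi_V
 \qquad(j\in[n],\ 1\le h\le d).
\end{equation}
The same integers serve for all these $h$.
\end{lemma}
\begin{proof}
We first reduce every $\Pi_W$ to products indexed by $\cV$, and then deal with one remaining factor $\theta_u$.

\step{Reducing the products}
The expression $F(z)=1+((1+Rzx)^h-1)/T$ is a polynomial in $z$ of degree at most $d$, and $F(0)=1$. If $\abs W>d$, let $W_0$ consist of the $d+1$ smallest elements of $W$. Lagrange interpolation gives
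\[
 1=\sum_{l\in W_0}\mu_lF(l),\qquad
 \mu_l=\prod_{l'\in W_0\setminus\{l\}}\frac{l'}{l'-l}.
\]
Multiplying by $\Pi_W$, we get $\Pi_W=\sum_{l\in W_0}\mu_l\Pi_{W\setminus\{l\}}$. The denominator of $\mu_l$ divides $(l-1)!\,(n-l)!$, so $n!\,\mu_l\in\Z$. Also $\abs{\mu_l}\le n^d$. After at most $n$ rounds we obtain, for every $W\subset[n]$,
\begin{equation}\label{eq:lambda}
 \Pi_W=\sum_{V\in\cV}\lambda_{W,V}\Pi_V,\qquad
 (n!)^n\lambda_{W,V}\in\Z,\qquad
 \sum_V\abs{\lambda_{W,V}}\le\bigl((d+1)n^d\bigr)^n .
\end{equation}
The numbers $\lambda_{W,V}$ do not depend on $h$.

\step{The remaining factor}
Interpolate $z\mapsto(1+zx)^h-1$ at $0,1,\ldots,d$ and evaluate at $z=Ru$, where $u\in[n]$. The value at $0$ vanishes, so
\[
 \theta_u=\sum_{r=1}^d\sigma_{u,r}\bigl((1+rx)^h-1\bigr),\qquad
 \sigma_{u,r}=\prod_{\substack{0\le r'\le d\\ r'\ne r}}\frac{Ru-r'}{r-r'} .
\]
The numerator of $\sigma_{u,r}$ contains the factor $Ru$, and the denominator $\pm r!\,(d-r)!$ divides $d!$. Setting $\sigma_{u,0}=-\sum_{r\ge1}\sigma_{u,r}$, we have
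\begin{equation}\label{eq:sigma}
 \theta_u=\sum_{r=0}^d\sigma_{u,r}(1+rx)^h,\qquad
 \sigma_{u,r}\in D(n!)^n\Z,\qquad \abs{\sigma_{u,r}}\le d(Rn)^d .
\end{equation}

\step{The coefficients}
For $U\subset[n]$ with $\abs U=j$, let $u=\min U$. Since $\theta_l/T=F(l)-1$,
\[
 T^{1-j}\prod_{l\in U}\theta_l
 =\theta_u\sum_{W\subset U\setminus\{u\}}(-1)^{j-1-\abs W}\,\Pi_{[n]\setminus W}.
\]
Insert \eqref{eq:lambda} and \eqref{eq:sigma} and sum over $U$. This gives \eqref{eq:interpolation} with
\[
 \nu_{j,r,V}=\sum_{\abs U=j}\sigma_{\min U,r}
 \sum_{W\subset U\setminus\{\min U\}}(-1)^{j-1-\abs W}\lambda_{[n]\setminus W,V}.
\]
There are at most $4^n$ terms, and each belongs to $D\Z$. The size estimate follows from \eqref{eq:lambda}, \eqref{eq:sigma} and $\log R\lesssim_dn^3$.
\end{proof}

\subsection{Simultaneous signed power sums}

Each coefficient $\nu_{j,r,V}$ will be realized by orders of subgroups. We use the finite-difference device familiar from the easier Waring problem \cite{wright}.

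\begin{lemma}\label{lem:powers}
Let $J=2^d-1$. For every $\nu\in D\Z$ there are positive integers $\kappa_i,\kappa'_i$, $i\in[J]$, with $\log\kappa_i,\log\kappa'_i\lesssim_d\log(2+\abs\nu)$, such that
\[
 \sum_{i=1}^J\bigl((\kappa'_i)^h-\kappa_i^h\bigr)=\nu\qquad(1\le h\le d).
\]
\end{lemma}
\begin{proof}
For $1\le p\le d$ and an integer $v\ge0$, put
\[
 \Phi_p(v,h)=\sum_{a\in\{0,1\}^p}(-1)^{p-a_1-\dots-a_p}
 (1+a_1v+a_2+\dots+a_p)^h,
\]
and let $\Phi_p(-v,h)=-\Phi_p(v,h)$. This is a signed sum of $h$th powers of positive integers not exceeding $\abs v+d$, with $2^{p-1}$ terms of each sign. As a $p$-fold finite difference, it vanishes for $h<p$ and equals $p!\,v$ for $h=p$. Pairing terms which differ only in $a_1$ shows that it is always a multiple of $v$.

Start from the residual vector $(\nu,\ldots,\nu)\in\Z^d$. Suppose that, before step $p$, its first $p-1$ entries vanish and all its entries are divisible by $\prod_{q=p}^dq!$. Let $v$ be the $p$th entry divided by $p!$, and subtract $(\Phi_p(v,h))_{h\le d}$. Now the first $p$ entries vanish. All entries are divisible by $\prod_{q=p+1}^dq!$, because $v$ is. After $d$ steps the residual is zero, and we have used $J$ terms of each sign. If the entries are bounded by $L\ge2$ before a step, they are bounded by $L+2^d(L+d)^d$ after it. This gives the size estimate.
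\end{proof}

\section{Construction of the two orbits}\label{sec:construction}

\subsection{Orbits from lists of subgroups}

We use the standard passage from subgroups to a code over mixed alphabets. Let $G$ be a finite abelian group and let $H_1,\ldots,H_m$ be subgroups with trivial intersection; repetitions are allowed. On the disjoint union of the quotients $G/H_l$, consider
\[
 A_g=\{(l,g+H_l):1\le l\le m\},\qquad g\in G .
\]
These are $\abs G$ distinct sets of size $m$, and they form one orbit under translation. We call it the \emph{coset orbit} of the list. Its ground set has $\sum_l[G:H_l]$ points.

The intersection $A_{g_0}\cap\dots\cap A_{g_h}$ contains a point of the $l$th quotient exactly when $g_1-g_0,\ldots,g_h-g_0$ all lie in $H_l$. Hence $\omega_{h+1}$ is the law of
\begin{equation}\label{eq:w}
 w(g)=\#\{l:g\in H_l^h\}
\end{equation}
for $g$ uniform in the Cartesian power $G^h$.

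In particular, the mean of $\omega_2$ is $\sum_l[G:H_l]^{-1}$. If one list contains the trivial subgroup, the other must reproduce the term $1/\abs G$ from subgroups of small index. This is a partial-fraction problem. Lemma~\ref{lem:interpolation} is designed to solve it separately at each value of the overlap.

\subsection{The two lists}

Let $d=k-1$ and $x=\lceil e^s\rceil$. Let $\cT$ be the set of quadruples
\[
 \tau=(j,r,V,i),\qquad j\in[n],\quad 0\le r\le d,\quad V\in\cV,\quad i\in[J].
\]
By Lemma~\ref{lem:powers}, choose positive integers $\kappa_\tau,\kappa'_\tau$, with logarithms $\lesssim_dn^3$, such that
\begin{equation}\label{eq:kappa}
 \sum_{i=1}^J\bigl((\kappa'_{j,r,V,i})^h-\kappa_{j,r,V,i}^h\bigr)=\nu_{j,r,V}
 \qquad(1\le h\le d).
\end{equation}
Take cyclic groups $K_\tau$, $K'_\tau$, $E_r$, $Z_l$ of orders $\kappa_\tau$, $\kappa'_\tau$, $1+rx$, $1+Rlx$, respectively, and set
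\[
 K=\bigoplus_{\tau\in\cT}(K_\tau\oplus K'_\tau),\qquad
 E=\bigoplus_{r=0}^dE_r,\qquad Z=\bigoplus_{l=1}^nZ_l,\qquad
 G=K\times E\times Z .
\]
Each summand is regarded as a subgroup of its direct sum. For $V\subset[n]$, write $Z(V)=\{y\in Z:y_l=0\text{ for all }l\in V\}$. Define the positive integers
\begin{equation}\label{eq:mult}
 c_j=n(d+1)J\sum_{a=0}^d\binom{n-j}a\quad(j\in[n]),\qquad
 b=2\sum_{(j,r,V,i)\in\cT}c_j .
\end{equation}
Thus $c_j$ counts the quadruples whose set $V$ lies in a given subset of $[n]$ of size $n-j$.

Let $\cA$ and $\cB$ be the coset orbits of the following lists. Row (a) is repeated for every $l\in[n]$, and rows (b), (b$'$) and (c) for every $\tau=(j,r,V,i)\in\cT$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllc@{}}
\toprule
 &\textbf{Subgroup for $\cA$}&\textbf{Subgroup for $\cB$}&\textbf{Multiplicity}\\
\midrule
(a)&$K\times E\times Z(\{l\})$&the same&$b$\\
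(b)&$K_\tau\times E\times Z$&the same&$c_j$\\
(b$'$)&$K'_\tau\times E\times Z$&the same&$c_j$\\
(c)&$K_\tau\times E_r\times Z(V)$&$K'_\tau\times E_r\times Z(V)$&$1$\\
(d)&$\{0\}\times\{0\}\times Z$&$\{0\}\times\{0\}\times\{0\}$&$1$\\
\bottomrule
\end{tabular}
\end{center}

Both lists have length $m=(n+1)b+\abs{\cT}+1$. In each of them, rows (a) and (d) already have trivial intersection. Row (d) gives every member of $\cB$ a point belonging to no other member. Row (c) will cancel the resulting discrepancy, and the other rows place the corrections at the required overlap values.

\subsection{The exact cancellation}

\begin{lemma}\label{lem:cancel}
For $1\le h\le d$, we have $\omega_{h+1}(\cA)=\omega_{h+1}(\cB)$.
\end{lemma}
\begin{proof}
Let $w$ and $w'$ be the functions \eqref{eq:w} for $\cA$ and $\cB$. We must show that the polynomial
\[
 P(t)=\sum_{g\in G^h}\bigl(t^{w(g)}-t^{w'(g)}\bigr)
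\]
vanishes. Write $g=(\xi,\eta,y)\in K^h\times E^h\times\prod_lZ_l^h$, and let $z(y)$ be the number of $l$ for which $y_l$ is the zero of $Z_l^h$. The group $Z_l^h$ has $\theta_l$ nonzero elements. Put $T=t^b$. Row (a) always contributes $bz(y)$, and only rows (c) and (d) can make $w$ and $w'$ differ.

\step{Points with $\xi=0$}
Here row (c) contributes equally to $w$ and $w'$. Row (d) differs exactly when $\eta=0$ and $y\ne0$. Consider such a point with $z(y)=n-j$; there are $e_j(\theta)$ of them. By \eqref{eq:mult}, rows (b) and (b$'$) together contribute $b$, and row (c) contributes $c_j$. Thus
\[
 w'=b(n-j+1)+c_j,\qquad w=w'+1 .
\]
The contribution of all points with $\xi=0$ to $P(t)$ is therefore
\begin{equation}\label{eq:first}
 (t-1)T^n\sum_{j=1}^nt^{c_j}\,T^{1-j}e_j(\theta).
\end{equation}

\step{Points with $\xi\ne0$}
Row (d) contributes nothing, and $\xi$ belongs to at most one of the subgroups $K_\tau^h$, $(K'_\tau)^h$. If it belongs to none, then $w=w'$. Suppose $\xi\in K_\tau^h$ with $\tau=(j,r,V,i)$. Then $w'=c_j+bz(y)$. Moreover $w=w'+1$ if $\eta\in E_r^h$ and $y\in Z(V)^h$, and $w=w'$ otherwise. Since
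\[
 \sum_{y\in Z(V)^h}T^{z(y)}=T^{\abs V}\prod_{l\notin V}(T+\theta_l)=T^n\Pi_V,
\]
these points contribute $(t-1)(\kappa_\tau^h-1)(1+rx)^ht^{c_j}T^n\Pi_V$. For $\xi\in(K'_\tau)^h$ the same calculation applies, with $\kappa'_\tau$ in place of $\kappa_\tau$ and with the opposite sign. Summing over $\tau$ and using \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:second}
 -(t-1)T^n\sum_{j=1}^nt^{c_j}\sum_{r=0}^d\sum_{V\in\cV}\nu_{j,r,V}(1+rx)^h\Pi_V .
\end{equation}
By \eqref{eq:interpolation}, the sum of \eqref{eq:first} and \eqref{eq:second} is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:cancel} gives \eqref{eq:equal}. We have $c_j\le\abs{\cT}\lesssim_dn^{d+1}$, and hence $b\lesssim_dn^{2d+2}$. Consequently
\[
 m\lesssim_dn^{2d+3}=n^{2k+1},\qquad
 \log\abs K\lesssim_dn^{d+4}\le n^{2k+1}.
\]
Neither quantity depends on $x$. If $C$ is large, the hypothesis on $s$ ensures that $m$, $\log\abs K$ and $\log(4Rn)$ are all at most $s$. Every $E_r$ and $Z_l$ then has order at most $1+Rnx\le e^{2s}$, while $\abs{Z_l}\ge e^s$ and $E_0$ is trivial. It follows that
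\[
 ns\le\log M\le(2n+2d+1)s .
\]
Each subgroup in the list for $\cA$ contains all but at most $d$ of the factors $Z_l$. Its index is thus at most $\abs K\abs Ee^{2ds}\le e^{(4d+1)s}$, and $\abs{\bigcup\cA}\le e^{(4d+2)s}$. In $\cB$, row (d) supplies $M$ points, each lying in exactly one member. After enlarging $C$, this proves \eqref{eq:sizes}, and Lemma~\ref{lem:ground} gives \eqref{eq:main}.
\end{proof}

\begin{remark}[The role of $k$]
Ground sets of different sizes cannot be hidden from all orders at once. Indeed, with $p_i=\Pp(i\in A_1)$, the mean of $\omega_j$ is $\sum_ip_i^j$, and the whole sequence of these power sums determines the number of nonzero $p_i$. Note also that \eqref{eq:equal} concerns each intersection size separately. We do not assert equality of the joint laws of several intersections.
\end{remark}

\section{What the example gives for different laws}\label{sec:laws}

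\subsection{Weibull and Pareto coordinates}

\begin{proof}[Proof of Corollary~\ref{cor:weibull}]
For $\alpha\ge1$ the tails are log-concave, and \eqref{eq:formula} applies. Let $\alpha<1$. Then $\rho(u)=u^{1/\alpha}$, so $Q(u)\asymp_\alpha u^{1/\alpha}$ and $\beta(u)\asymp_\alpha u^{1/\alpha-1}$ for $u\ge1$. By \eqref{eq:main},
\[
 S_Y(\cA)\lesssim_{\alpha,k}ns^{1/\alpha},\qquad
 S_Y(\cB)\ge\tfrac14(ns)^{1/\alpha}.
\]
Take $s=Cn^{2k+1}$. Then $\log M\asymp_kn^{2k+2}$, and \eqref{eq:ratio} follows.
\end{proof}

If $\Pp(\abs Y>v)=v^{-p}$ for $v\ge1$, where $p>1$, then $Q(u)=\frac p{p-1}e^{u/p}$. For the same pairs, \eqref{eq:main} gives $S_Y(\cB)\ge\frac14M^{1/p}$ and $S_Y(\cA)\le mQ(Cs)=M^{o(1)}$ as $n\to\infty$. A single sequence of pairs therefore behaves as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symmetric coordinate law}&\textbf{Ratio $S_Y(\cB)/S_Y(\cA)$}\\
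\midrule
Log-concave tails&$\asymp1$\\
Weibull, $\alpha<1$&$\gtrsim_{\alpha,k}(\log M)^{(1/\alpha-1)/(2k+2)}$\\
Pareto, $p>1$&$\ge M^{1/p-o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Necessary conditions for an arbitrary law}

\begin{theorem}\label{thm:necessary}
Let $Y$ be nonzero, symmetric and integrable. Suppose that, for some $k$, the overlap laws up to order $k$ determine $S_Y$. Then there is $a<\infty$ such that
\begin{equation}\label{eq:tail}
 \Pp(\abs Y>v)\le\exp\Bigl(-\frac v{(\log v)^a}\Bigr)\qquad\text{for all large }v,
\end{equation}
and
\begin{equation}\label{eq:doubling}
 \sup_{t\ge1}\frac{Q(2t)}{Q(t)}<\infty .
\end{equation}
\end{theorem}
\begin{proof}
By the assumption and Theorem~\ref{thm:main}, there is $K_1\ge2$ such that
\begin{equation}\label{eq:growth}
 Q(ns)\le K_1\min\{ns\,\beta(Cs),\ n^{2k+1}Q(Cs)\}
 \qquad(n\ge2,\ s\ge Cn^{2k+1}).
\end{equation}
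Fixing $n=\lceil2C\rceil$ and using the second bound shows that $Q(2t)/Q(t)$ is bounded for large $t$. On bounded intervals it is bounded by \eqref{eq:Qfacts}. This proves \eqref{eq:doubling}.

Next put $\gamma=(2k+3)/(2k+4)$, $n=\lfloor t^{1/(2k+3)}\rfloor$ and $s=t/n$. There is $t_0>1$ such that, for $t\ge t_0$, these parameters are admissible in \eqref{eq:growth} and $Cs\le t^\gamma$. The first bound gives $Q(t)/t\le K_1\beta(t^\gamma)$. Since $\beta$ is nondecreasing,
\[
 \beta(t)\le\max\{\beta(t_0),K_1\beta(t^\gamma)\}\qquad(t\ge t_0).
\]
After $O(\log\log t)$ iterations the argument falls below $t_0$. Hence $Q(t)\le t(\log t)^a$ for some $a>0$ and all large $t$. By \eqref{eq:Qfacts}, $\Pp(\abs Y>Q(t))\le e^{-t}$. The choice $t=v/(\log v)^a$ yields \eqref{eq:tail}.
\end{proof}

\begin{example}[A subgaussian law can also fail]
Let $s_1=0$ and $s_i=(i!)^2$ for $i\ge2$, and put $\rho(u)=i!$ on $[s_i,s_{i+1})$. Then $\rho(u)\le1+\sqrt u$, so $Y$ is subgaussian. For $i\ge2$, \eqref{eq:Qfacts} gives
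\[
 Q(s_i)\ge i!,\qquad Q(s_i/2)\le(i-1)!+e^{-s_i/2}Q(s_i).
\]
Thus \eqref{eq:doubling} fails, and no finite number of overlap laws determines $S_Y$.
\end{example}

\subsection{Two limitations in the Weibull case}

Known upper bounds restrict what an example of this kind can achieve. Put $\cG(\cA)=\int_0^\infty\cL_{\cA}(t^{-2})\,dt$. We need the following classical comparison, in which a subscript on $Q$ indicates the law.

\begin{lemma}\label{lem:order}
If $Q_Y(s)\le Q_{Y'}(s)$ for all $s\ge0$, then $S_Y(\cA)\le S_{Y'}(\cA)$ for every $\cA$.
\end{lemma}
\begin{proof}
For $v\ge0$ we have $\E(\abs Y-v)_+=\sup_{s\ge0}e^{-s}(Q_Y(s)-v)$. Taking mixtures in $v$ gives $\E f(\abs Y)\le\E f(\abs{Y'})$ for every nondecreasing convex Lipschitz $f$ on $[0,\infty)$. With all other coordinates fixed, the maximum averaged over the sign of one coordinate is such a function of its modulus. Replace the coordinates one at a time.
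\end{proof}

\begin{corollary}\label{cor:limits}
Let $\Pp(\abs Y>v)=e^{-v^\alpha}$ with $0<\alpha<1$. If $\omega_2(\cA)=\omega_2(\cB)$, then
\begin{equation}\label{eq:upper-ratio}
 S_Y(\cB)\lesssim_\alpha(\log M)^{1/\alpha-1}S_Y(\cA).
\end{equation}
If $\cA$ consists of the translates of a nonempty proper subset of a finite group $G$, then
\begin{equation}\label{eq:translates}
 S_Y(\cA)\asymp_\alpha\cG(\cA)+(\log\abs G)^{1/\alpha},
 \qquad \abs G=\frac{m^2}{\E\abs{A_1\cap A_2}} .
\end{equation}
\end{corollary}
\begin{proof}
Let $\Omega$ be the set of indicator vectors of $\cA$. Theorem~1.4 of \cite{bogucki} states that $S_Y(\cA)\lesssim_\alpha\gamma_2(\Omega,\ell^2)+\gamma_\alpha(\Omega,\ell^\infty)$, in terms of Talagrand's functionals. The first term is comparable to the Gaussian supremum \cite{talagrand}. That is comparable to $\cG(\cA)$, because the Gaussian cost in \eqref{eq:formula} satisfies $\Psi(r)\asymp r^2$. The second term is $\lesssim_\alpha(\log M)^{1/\alpha}$, since $\Omega$ has $M$ points and $\ell^\infty$-diameter one.

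By Jensen's inequality, $Q_Y(s)\ge s+1$. Lemma~\ref{lem:order} therefore bounds $S_Y(\cA)$ below by the supremum for symmetric exponential coordinates. Their cost is $r^2/4$ for $r\le2$ and $+\infty$ otherwise \cite[Section~7.1]{BMM}, so by \eqref{eq:formula} this supremum is comparable to $\cG(\cA)+\log M$. Together with Lemma~\ref{lem:ground}, we obtain
\[
 \cG(\cA)+\log M+(\log N_*)^{1/\alpha}
 \lesssim S_Y(\cA)\lesssim_\alpha\cG(\cA)+(\log M)^{1/\alpha}.
\]
This implies \eqref{eq:upper-ratio}. For translates, $N_*=\abs G\ge M$ and each point lies in $A_1$ with probability $m/\abs G$, which gives \eqref{eq:translates}.
\end{proof}

Thus a power of $\log M$ is the correct kind of growth in \eqref{eq:ratio}, although we do not determine the best exponent. By \eqref{eq:translates}, the two orbits in Corollary~\ref{cor:weibull} cannot both be families of translates.

\section{Comparable profiles and the range of the integral formula}\label{sec:comparable}

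The integral in \eqref{eq:formula} takes comparable values on comparable profiles. Once this stability is required, exact cancellation is no longer needed and every law can be classified. Put
\[
 \Delta(Y)=\sup_{1\le s\le t}\frac{Q(t)/t}{Q(s)/s}\in[1,\infty].
\]
For $0<\delta\le1/2$, let $\gap_\delta(Y)$ be the supremum of $S_Y(\cB)/S_Y(\cA)$ over all set orbits with
\begin{equation}\label{eq:close}
 (1-\delta)\cL_{\cB}(u)\le\cL_{\cA}(u)\le\cL_{\cB}(u)\qquad(0\le u\le\infty).
\end{equation}
Finiteness of $\Delta(Y)$ is a tail-mean version of the regular moment growth of Lata\l a and Tkocz. The proof below follows the two ideas of \cite[Propositions~6 and~15]{LT}: test on sets with a small ground set, and replace a regular law by one with log-concave tails.

\begin{theorem}[Range of the overlap formula]\label{thm:range}
For every nonzero symmetric integrable $Y$ and $0<\delta\le1/2$,
\begin{equation}\label{eq:gap}
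 \gap_\delta(Y)\asymp_\delta\Delta(Y).
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\Delta(Y)<\infty$;
\item[\textup{(ii)}] $Q_Y$ is comparable on $[0,\infty)$ to $Q_{Y'}$ for some symmetric $Y'$ with log-concave tails;
\item[\textup{(iii)}] \eqref{eq:formula} holds for some measurable cost $\Psi$, with constants depending on the law of $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
\step{A comparison law}
Assume $\Delta=\Delta(Y)<\infty$ and set $\varphi(s)=\inf_{r\ge1}Q(r)(1+s/r)$. This function is positive, continuous, nondecreasing and concave on $[0,\infty)$. Hence $Y'=\eps\varphi(\zeta)$, with an independent sign $\eps$, has log-concave tails. Considering $s\le r$ and $s>r$ separately gives $Q\le\Delta\varphi$. By Jensen's inequality and \eqref{eq:Qfacts},
\[
 \Delta^{-1}Q(s)\le\varphi(s)\le Q_{Y'}(s)\le\varphi(s+1)\le2Q(s+1)\le2eQ(s).
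\]
This proves that (i) implies (ii). Lemma~\ref{lem:order} gives $(2e)^{-1}S_{Y'}\le S_Y\le\Delta S_{Y'}$. Applying \eqref{eq:formula} to $Y'$, we conclude that $\gap_\delta(Y)\lesssim\Delta$.

\step{The lower bound}
Fix $1\le s\le t$. Let $q$ be the least power of two with $q\ge\max\{e^s,2^{2/\delta}\}$, and put $n=\lceil t/s\rceil$ and $m=\lceil2n/\delta\rceil$. As in the Gilbert--Varshamov argument, choose $m$ independent uniform linear forms on $G=\mathbb F_q^n$. A given nonzero vector is annihilated by at least $\delta m$ of them with probability at most $2^mq^{-\delta m}\le q^{-n}$. Hence the forms can be chosen so that this happens for no nonzero vector.

Let $\cA$ be the coset orbit of their kernels, and let $\cB$ consist of $M=q^n$ disjoint sets of size $m$. Distinct members of $\cA$ have symmetric difference of size between $2(1-\delta)m$ and $2m$. Therefore
\[
 \cL_{\cB}((1-\delta)u)\le\cL_{\cA}(u)\le\cL_{\cB}(u),
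\]
and \eqref{eq:close} follows because $\cL_{\cB}$ is concave and vanishes at zero. Each quotient in $\cA$ has at most $q$ points. Thus \eqref{eq:max}, \eqref{eq:Qfacts} and Lemma~\ref{lem:ground} give
\[
 S_Y(\cA)\le mQ(\log q)\lesssim_\delta\frac ts\,Q(s),\qquad
 S_Y(\cB)\ge\tfrac14Q(t).
\]
Taking the supremum over $s$ and $t$ completes the proof of \eqref{eq:gap}.

\step{The remaining implications}
Condition (ii) implies (iii) by Lemma~\ref{lem:order} and \eqref{eq:formula} for $Y'$. Condition (iii) makes $\gap_{1/2}(Y)$ finite, so it implies (i) by \eqref{eq:gap}.
\end{proof}

\begin{remark}[What remains undecided]
Theorem~\ref{thm:range} settles the range of the integral formula for all symmetric integrable laws. For arbitrary functionals of the exact overlap laws, Corollary~\ref{cor:weibull} settles the Weibull scale, but in general a gap remains. The condition $\Delta(Y)<\infty$ is sufficient, while \eqref{eq:tail} and \eqref{eq:doubling} are necessary. A law with $Q(s)\asymp s\log(e+s)$ for $s\ge1$ lies between these conditions, and our construction does not decide it.
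\end{remark}

\end{document}
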